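# A short proof of eigenstate thermalization for Gaussian system–bath couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helbig, Hofmann, Thomale, and Greiter argued that each eigenstate of a small system coupled to a large bath by a random band matrix looks thermal to the small system. We prove this for their model at any fixed coupling strength, simultaneously for all eigenstates of a given energy density inside the spectrum. We assume a complex Gaussian coupling with a smooth, strictly positive, exponentially decaying variance profile, and a Gaussian level density of the bath, cut off at an extensive energy. The proof rests on one change of variables and needs no local law. We also recover the Lorentzian overlap profiles at weak coupling, and show that their peak shifts differ from the shifts in the Boltzmann factors. The proposed extension to non-random Hamiltonians is not proved.

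## 1. Introduction

Suppose that a large, isolated quantum system is in an eigenstate $\psi_k$ of its Hamiltonian $H$, with energy $\lambda_k$, and that we have access only to a small part S. All we can measure is then $\rho_k=\operatorname{Tr}_{\rm B}|\psi_k\rangle\langle\psi_k|$, where the bath B is the remainder. The eigenstate thermalization hypothesis (ETH) [1,2] asserts that

$$
\rho_k\approx\frac{\operatorname{Tr}_{\rm B}e^{-\beta_kH}}{\operatorname{Tr}e^{-\beta_kH}},
\qquad\text{where}\quad\langle H\rangle_{\beta_k}=\lambda_k. \tag{1}
$$

Helbig, Hofmann, Thomale, and Greiter [3] derive (1) within random matrix theory (RMT). They make an ansatz for the overlaps of $\psi_k$ with the uncoupled states, and test it by iterating the Casati–Girko equations [4,5]. These equations describe averages over many eigenstates. The passage to a single eigenstate uses them on the scale of one level spacing and assumes self-averaging. Neither step is proved there.

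For a related coupling, Lebowitz and Pastur [6] obtained the Gibbs state rigorously after a microcanonical average. For single eigenvectors, the ETH has been proved for Wigner [7], Wigner-type [8], and correlated mean-field matrices [9]. These works reach optimal rates and allow non-Gaussian entries. They require local laws for products of resolvents, however, and their mean-field assumptions do not cover a bath of extensive spectral width. The short proof of Henheik and Knowles [10] needs permutation invariance, which the bath energies destroy. We know of no earlier proof for the model of Ref. [3].

In this work we give a direct one. Let $H=A+X$, where $A$ is diagonal in the product basis $x=(\mu,i)$, with entries $a_x=\varepsilon_\mu+E_i$. The total dimension is $N$. The finitely many levels $\varepsilon_\mu$ of S are fixed, while the size $V$ of the bath tends to infinity.

*The bath.* The levels $E_i$ lie in $[-bV,bV]$, with $b>0$ fixed, and have density $D(E)=D(0)e^{-E^2/2V}$. By this we mean that each subinterval $J$ of length at most one contains $\int_JD+o(\min_JD)$ levels, uniformly in $J$. We assume $D(bV)\ge N^{c_0}$ for some $c_0>0$, which implies $V=O(\ln N)$. A bath of dimension $e^{\alpha V}$ with $\alpha>b^2/2$ qualifies.

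*The coupling.* $X$ is Hermitian with independent centered Gaussian entries, real on the diagonal and circular complex above it. For $x=(\mu,i)$ and $x'=(\nu,j)$,

$$
s_{xx'}\equiv\mathbb E|X_{xx'}|^2=t\,\sigma_{\mu\nu}^2\,\frac{f(E_i-E_j)}{\sqrt{D(E_i)D(E_j)}}. \tag{2}
$$

The numbers $t>0$ and $\sigma^2_{\mu\nu}=\sigma^2_{\nu\mu}>0$ are fixed but arbitrary. The function $f$ is even, positive, and $C^1$, with $f(y)+|f'(y)|\le Ce^{-b|y|}$. Equation (2) is the general profile of Ref. [3], and our conditions admit the Gaussian $f$ derived there.

We call an event *overwhelming* if it fails with probability $O(N^{-r})$ for every $r$.

**Theorem.** *In this model, fix $\beta\in(-b,b)$ and a sequence $w_V=o(V)$. Consider the eigenstates with $|\lambda_k+\beta V|\le w_V$. Let $p_\mu$ be the probability densities determined by (12) below, and set*

$$
e^{\beta\eta_\mu}=\int e^{-\beta\omega}p_\mu(\omega)\,d\omega,\qquad Z=\sum_\mu e^{-\beta(\varepsilon_\mu-\eta_\mu)}, \tag{3}
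$$

*with $\eta_\mu=0$ if $\beta=0$. These numbers are finite, and the following holds as $V\to\infty$.*

1. *The difference of the two sides of (1) tends to zero, and $\beta_k\to\beta$.*

2. *The state of S is canonical with shifted levels:*
$$\rho_k\to Z^{-1}\operatorname{diag}\big(e^{-\beta(\varepsilon_\mu-\eta_\mu)}\big).$$

3. *For each $\mu$ and each bounded continuous $g$, the overlaps satisfy*
$$
\sum_i g(\lambda_k-\varepsilon_\mu-E_i)\,|\psi_k(\mu,i)|^2\to\frac1Z\int g(\omega)\,e^{-\beta(\varepsilon_\mu+\omega)}p_\mu(\omega)\,d\omega. \tag{4}
$$

4. *For $\mu\ne\nu$, integers $r\ge1$, and $|E+\beta V|\le w_V$,*
$$
\mathbb E\sum_{k:\,|\lambda_k-E|\le1}|(\rho_k)_{\mu\nu}|^{2r}\le C_r\,D(E)^{1-r}. \tag{5}
$$

*The limits mean that for each $\delta>0$, with overwhelming probability, the error is below $\delta$ for all these eigenstates at once.*

An energy window of sufficiently large fixed width holds of order $D(E)$ eigenstates. By (5), the off-diagonal entries are therefore $O(D(E)^{-1/2})$ in root mean square, which is the rate predicted in Ref. [3]. Appendix B treats weak coupling, and Sec. 5 lists the further claims of Ref. [3] that we do not prove.

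The idea is to split off from $X$ a matrix of the Gaussian unitary ensemble (GUE) that acts in one energy window. An eigenvector then behaves like a resolvent of the remainder, applied to a random vector (Sec. 3). This resolvent carries a damping of order one, so the Casati–Girko equations are needed only on the macroscopic scale. Their invariance under energy translations gives the Boltzmann factors (Sec. 4).

Several ingredients are known. The translation invariance and the random phases in Sec. 4 come from Ref. [3]. The change of variables is the Kac–Rice formula for eigenpairs, applied to the deformed GUE in Ref. [11]. Its non-Hermitian analogue drives Refs. [12,13], which are the closest in method, and Gaussian behavior of eigenvectors under mean-field perturbations is established in Refs. [14,15]. Step 2 below uses the envelope of Kent, Ganeiber, and Mardia [16] along Biane's curve [17]. Our main saving is that the determinant in the Kac–Rice formula is never evaluated. We use only that it is a polynomial of low degree in the eigenvector.

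## 2. Consistency of the temperature

We first show that item 1 follows from item 2. Throughout, $c$ and $C$ denote positive constants independent of $V$, and $\asymp$ denotes equality up to such factors. Appendix A provides a constant $R$ such that $\|X\|\le R$ with overwhelming probability, and the same holds if variances are lowered. It also gives

$$
\max s_{xx'}\le CN^{-c_0},\qquad\sum_{x':\,|a_{x'}-a_x|\ge\ell}s_{xx'}\le Ce^{-c\ell}\quad(\ell\ge0). \tag{6}
$$

If $\|X\|\le R$, the ordered eigenvalues of $H$ and $A$ differ by at most $R$, so their Gibbs weights are comparable. Moreover $D(E)e^{-\beta'E}\propto e^{-(E+\beta'V)^2/2V}$. The thermal state at $\beta'$ therefore gives weight at most $Ce^{-c\ell^2}$ to the energies with $|\lambda+\beta'V|>\ell\sqrt V$. This holds uniformly for $\beta'$ in compact subsets of $(-b,b)$.

Hence $\langle H\rangle_{\beta'}=-\beta'V+O(\sqrt V)$. Since $\langle H\rangle_{\beta'}$ is strictly decreasing, $\beta_k=-\lambda_k/V+O(V^{-1/2})$. Up to a weight $o(1)$, the right side of (1) is thus a mixture of the $\rho_j$ with $|\lambda_j+\beta V|\le w_V+V^{2/3}$. By item 2, applied to this wider range, they all have the same limit as $\rho_k$. This proves item 1.

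## 3. Single eigenvectors in RMT

In this section $H=H_0+W$, where $H_0$ is a deterministic Hermitian matrix. $P$ is an orthogonal projector of rank $d$, $Q=1-P$, and $W$ is a GUE matrix on $\operatorname{ran}P$ with entry variance $\tau/d$. We write $\operatorname{tr}=d^{-1}\operatorname{Tr}$, $I=[-1,1]$, and

$$
G(\lambda,\zeta)=(H_0-\lambda-\zeta P)^{-1}.
$$

The vector $\theta$ is uniformly distributed on the unit sphere of $\operatorname{ran}P$.

**Lemma 1.** *Given $\tau,M>0$ and $0<\delta<1/(2M)$, there are $\delta',c,C>0$ with the following property. Assume that $\|H_0P\|\le M$ and that $\|QH_0\psi\|\ge2\|\psi\|$ on $\operatorname{ran}Q$. Assume also that for each $\lambda\in I$ there is a number $\zeta_\lambda$ with*

$$
|\zeta_\lambda|\le M,\qquad\operatorname{Im}\zeta_\lambda\ge1/M,\qquad|\zeta_\lambda-\tau\operatorname{tr}PG(\lambda,\zeta_\lambda)|\le\delta'. \tag{7}
$$

*Then for every measurable $F(\lambda,\psi)\in[0,1]$ that does not depend on the norm or phase of $\psi$,*

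$$
\mathbb E\sum_{\lambda_k\in I}F(\lambda_k,\psi_k)\le Cd\,\Big(e^{-cd}+\sup_{\lambda\in I,\ |\zeta-\zeta_\lambda|\le\delta}\big[\mathbb E_\theta F(\lambda,G(\lambda,\zeta)\theta)^2\big]^{1/2}\Big).
$$

*Proof.* Vectors in $\operatorname{ran}Q$ satisfy $\|H\psi\|\ge2\|\psi\|$, so $H$ has at most $d$ eigenvalues in $I$. In particular, we may take $d$ large. For $\lambda\in I$, the inverse $G_Q$ of $Q(H_0-\lambda)Q$ on $\operatorname{ran}Q$ has norm at most one. On $\operatorname{ran}P$, define

$$
L=P-G_QQH_0P,\qquad K=P(H_0-\lambda)L.
$$

Both are bounded, $\|L\varphi\|\ge\|\varphi\|$, $K$ is Hermitian, and $\partial_\lambda K=-L^*L$. The eigenvectors of $H$ at $\lambda$ are the vectors $L\varphi$ with $(K+W)\varphi=0$. Block inversion gives

$$
G(\lambda,\zeta)=L(K-\zeta)^{-1}L^*+G_QQ,\qquad G(\lambda,\zeta)\theta=L(K-\zeta)^{-1}\theta. \tag{8}
$$

Thus $\|G\|\le C$ and $\|G\theta\|\ge c$ whenever $|\zeta-\zeta_\lambda|\le\delta$.

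*Step 1: Change of variables.* Write $W=Y-K(\lambda)$, where $Y$ is Hermitian and annihilates the unit vector $\varphi$. As new variables take $\lambda$, the line through $\varphi$, and the restriction $Y_\perp$ to $\varphi^\perp$. Each eigenpair of $H$ in $I$ gives one such representation of $W$. In the splitting $\mathbb C\varphi\oplus\varphi^\perp$, the three blocks of $dW$ are

$$
\|L\varphi\|^2d\lambda,\qquad-Y_\perp d\varphi+(\cdots)\,d\lambda,\qquad dY_\perp+(\cdots)\,d\lambda.
$$

The Jacobian is therefore proportional to $\|L\varphi\|^2(\det Y_\perp)^2$. Degenerate eigenvalues correspond to critical points, and have probability zero by Sard's theorem.

The density of $W$ is proportional to $e^{-d\operatorname{Tr}W^2/2\tau}$, and

$$
\operatorname{Tr}W^2=2\|K\varphi\|^2-\langle\varphi,K\varphi\rangle^2+\operatorname{Tr}W_\perp^2 .
$$

We integrate over $Y_\perp=(K+W)_\perp$, and linearize $\langle\varphi,K\varphi\rangle^2$ by a Gaussian integral over a real variable $h$. The area formula yields

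$$
\mathbb E\sum_{\lambda_k\in I}F(\lambda_k,\psi_k)=\text{const}\int_Id\lambda\int dh\int d\varphi\;F(\lambda,L\varphi)\,J(\varphi)\,e^{-\frac d\tau\left(h^2+\|(K-h)\varphi\|^2\right)}. \tag{9}
$$

Here $d\varphi$ is the uniform measure on the sphere, and

$$
J(\varphi)=\|L\varphi\|^2\,\mathbb E_W\langle\varphi,\operatorname{adj}(K+W)\varphi\rangle^2,
$$

where adj is the adjugate and $W$ is again an unconditioned GUE matrix. The measure in (9) has total mass at most $d$. It thus suffices to fix $\lambda$ and to bound the *normalized* average of $F$ over $(h,\varphi)$.

*Step 2: From $\varphi$ to $\theta$.* Set

$$
U(h,u)=\frac{h^2-u}{\tau}+\operatorname{tr}\ln\big((K-h)^2+u\big),\qquad\Phi(h)=\max_{u\ge0}U(h,u).
$$

$U$ is strictly concave in $u$. Let $u(h)$ be the maximizer, $\zeta(h)=h+i\sqrt{u(h)}$, and $T=(K-\zeta(h))^{-1}$. Maximality implies that $T$ exists and that $\tau\operatorname{tr}T^*T\le1$, with equality if $u(h)>0$.

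Substitute $\varphi=T\theta/\|T\theta\|$, for which $d\varphi=|\det T|^2\|T\theta\|^{-2d}d\theta$. With $v=\tau\|T\theta\|^2$, the measure becomes a constant times

$$
e^{-d\,\Phi(h)}\;e^{-d\,(1/v+\ln v-1)}\;J(\varphi)\,dh\,d\theta. \tag{10}
$$

The middle factor is at most one. By (8), $L\varphi$ is parallel to $G(\lambda,\zeta(h))\theta$.

*Step 3: Convexity in $h$.* At each $h$, the continuous function $\Phi$ is touched from below by $U(\cdot,u(h))$. The second derivative of the latter at that point is

$$
\frac2\tau\big(1-\tau\operatorname{tr}T^*T\big)+4u(h)\operatorname{tr}(T^*T)^2\ \ge\ \frac{4u(h)}{\tau^2}.
$$

Hence $\Phi$ is convex.

Write $\zeta_\lambda=h_0+i\sqrt{u_0}$. The real and imaginary parts of the last condition in (7) say that $\partial_hU$ and $\partial_uU$ are $O(\delta')$ at $(h_0,u_0)$. Around this point the second derivatives of $U$ are bounded, and $\partial_u^2U\le-c$. Therefore $\Phi$ is smooth around $h_0$, with

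$$
u(h)=u_0+O(\delta'+|h-h_0|),\qquad\Phi'(h)=O(\delta'+|h-h_0|).
$$

Choose $\delta_1$ small compared with $\delta$, and $\delta'$ small compared with $\delta_1$. Call $h$ *near* if $|h-h_0|\le\delta_1$, and *far* otherwise. For near $h$, we have $|\zeta(h)-\zeta_\lambda|\le\delta$ and $\Phi''(h)\ge c$. By convexity, $\Phi(h)\ge\Phi(h_0)+c\delta_1|h-h_0|$ for far $h$.

*Step 4: The determinant drops out.* For a Hermitian $d\times d$ matrix $B$,

$$
\mathbb E_\theta\langle\theta,B\theta\rangle^2=\frac{(\operatorname{Tr}B)^2+\operatorname{Tr}B^2}{d(d+1)},\qquad
\mathbb E_\theta\langle\theta,B\theta\rangle^4\le C\big(\mathbb E_\theta\langle\theta,B\theta\rangle^2\big)^2. \tag{11}
$$

To see this, replace $\theta$ by a standard complex Gaussian vector. This multiplies the $j$th moment by $d(d+1)\cdots(d+j-1)$, and turns the quadratic form into a linear combination of independent exponential variables.

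Let $h$ be near. Then $T$ and $T^{-1}$ are bounded, so $v\asymp1$ and

$$
J(\varphi)\asymp q(\theta)\equiv\mathbb E_W\langle\theta,T^*\operatorname{adj}(K+W)\,T\theta\rangle^2 .
$$

By (11) and Minkowski's inequality,

$$
\sup J\le Cd^2\,\mathbb E_\theta q,\qquad\mathbb E_\theta q^2\le C(\mathbb E_\theta q)^2 .
$$

Applied to the traceless matrix $\tau T^*T-1$, (11) also gives $\mathbb E_\theta(v-1)^4\le C/d^2$. Since $1/v+\ln v-1\le C(v-1)^2$, the inequalities of Jensen and Cauchy–Schwarz yield

$$
\mathbb E_\theta\big[q\,e^{-d(1/v+\ln v-1)}\big]\ge\mathbb E_\theta q\cdot\exp\Big(-Cd\,\frac{\mathbb E_\theta[q\,(v-1)^2]}{\mathbb E_\theta q}\Big)\ge c\,\mathbb E_\theta q .
$$

At this $h$, the average of $F$ under (10) is therefore at most

$$
C\,\frac{\mathbb E_\theta[qF]}{\mathbb E_\theta q}\le C(\mathbb E_\theta F^2)^{1/2}.
$$

The same lower bound shows that the interval $|h-h_0|\le1/d$ has mass at least $cd^{-3}e^{-d\Phi(h_0)}\sup J$ in (10). By Step 3, all far $h$ together have mass at most $Ce^{-cd}e^{-d\Phi(h_0)}\sup J$. Their relative weight is exponentially small, which proves the lemma. ∎

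## 4. Analytical results

We return to the model. In the large bath limit, the Casati–Girko equations involve only energy differences. With $f_\beta(y)=f(y)e^{\beta y/2}$ and $\operatorname{Im}z>0$, they read

$$
-\frac1{m_\mu(z)}=z+\Sigma_\mu(z),\qquad\Sigma_\mu(z)=t\sum_\nu\sigma_{\mu\nu}^2\int f_\beta(y)\,m_\nu(z+\varepsilon_\mu-\varepsilon_\nu-y)\,dy. \tag{12}
$$

The map $m\mapsto-1/(z+\Sigma)$ preserves Stieltjes transforms of probability measures. It is a contraction in the supremum norm on a half-plane $\operatorname{Im}z\ge C$. By Vitali's theorem, its iterates converge for all $\operatorname{Im}z>0$. The limit satisfies $-zm_\mu(z)\to1$ as $z\to i\infty$. It is thus the unique solution of the form $m_\mu(z)=\int p_\mu(d\omega)/(\omega-z)$ with probability measures $p_\mu$.

The function $\Sigma_\mu$ is the Stieltjes transform of $t\kappa_\mu$, where

$$
\kappa_\mu(\omega)=\sum_\nu\sigma^2_{\mu\nu}\,(f_\beta*p_\nu)(\omega+\varepsilon_\mu-\varepsilon_\nu) \tag{13}
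$$

is positive, Lipschitz, and integrable. Hence $\Sigma_\mu$ extends continuously to the real axis, with positive imaginary part. So does $m_\mu$, and $p_\mu$ has the continuous, positive density $\operatorname{Im}m_\mu/\pi$. We need nothing else about the solution.

**One energy window.** Take any sequence $E_*$ with $E_*/V\to-\beta$, and put $n=D(E_*)$. From now on we measure $E_i$, $a_x$, and $\lambda_k$ from $E_*$. On bounded intervals, the bath levels then have density $n\,e^{\beta E}(1+o(1))$.

It suffices to prove items 2–4 for $\lambda_k\in I$. Since the sequence $E_*$ is arbitrary, the estimates are then uniform in the window, and a union bound covers the $O(V)$ windows in the theorem.

Let $P$ project on the basis states with $|a_x|\le R+2$. Its rank is $d\asymp n$. Since $f$ and $\sigma^2$ are positive, there is a constant $\tau>0$ with $s_{xx'}\ge\tau/d$ on this block. We may thus write $X=X_0+W$ with independent terms, where $W$ is as in Sec. 3 and $X_0$ has variances

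$$
s^0_{xx'}=s_{xx'}-\frac\tau dP_{xx}P_{x'x'}.
$$

Put $H_0=A+X_0$. On the overwhelming event $\|X_0\|\le R$, it satisfies both norm assumptions of Lemma 1. For $x=(\mu,i)$, define

$$
m_x(z)=m_\mu(z-a_x),\qquad\zeta_z=\frac\tau d\sum_xP_{xx}m_x(z),\qquad G(z)=G(z,\zeta_z).
$$

For $\lambda\in I$, we have $|\zeta_\lambda|\le C$ and $\operatorname{Im}\zeta_\lambda\ge c$. The next lemma supplies the last condition in (7). Its proof is the standard Gaussian argument (cf. Ref. [6]).

**Lemma 2.** *Fix $\ell,\delta>0$. With overwhelming probability, $|G_{xx}(\lambda)-m_x(\lambda)|\le\delta$ for all $\lambda\in I$ and $|a_x|\le\ell$.*

*Proof.* First fix $z$ with $\operatorname{Im}z>0$, so that $\|G(z)\|\le1/\operatorname{Im}z$. As a function of the standardized entries of $X_0$, $G_{xx}$ has Lipschitz constant $O(N^{-c_0/2})$, by (6). It therefore concentrates around $\bar G_x=\mathbb EG_{xx}$, both in variance and with overwhelming probability.

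Gaussian integration by parts gives $\mathbb E(X_0G)_{xx}=-\sum_{x'}s^0_{xx'}\mathbb E[G_{x'x'}G_{xx}]$. Hence

$$
-1=\Big(z+\zeta_zP_{xx}-a_x+\sum_{x'}s^0_{xx'}\bar G_{x'}\Big)\bar G_x+o(1).
$$

For bounded $a_x$, the $m_x$ obey the same equation. Indeed,

$$
\zeta_zP_{xx}+\sum_{x'}s^0_{xx'}m_{x'}=\sum_{x'}s_{xx'}m_{x'}
$$

is a Riemann sum for $\Sigma_\mu(z-a_x)$, with tails controlled by (6). Combining the two equations, we find

$$
\bar G_x-m_x=\bar G_xm_x\sum_{x'}s^0_{xx'}(\bar G_{x'}-m_{x'})+o(1).
$$

Let $\Lambda=\sup_\ell\limsup_V\max_{|a_x|\le\ell}|\bar G_x-m_x|$, which is finite. By (6), $\Lambda\le C\Lambda/(\operatorname{Im}z)^2$. So $\Lambda=0$ for large $\operatorname{Im}z$, and by Vitali's theorem for all $\operatorname{Im}z>0$.

Finally, $\zeta_z$ and the $m_x(z)$ with $|a_x|\le\ell$ are equicontinuous up to $I$. If $\|X_0\|\le R$, then $\|G(\lambda)\|\le C$ by (8), and a Neumann series shows that $\|G(z)-G(\lambda)\|$ is uniformly small for small $|z-\lambda|$. Finitely many fixed points $z$ above $I$ therefore control all $\lambda\in I$. ∎

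**Diagonal entries.** Fix a small $\delta>0$. We condition on $H_0$ in the overwhelming events just described, with $\ell$ large and the tolerance in Lemma 2 small. For real $\lambda$ and $G=G(\lambda)$, the resolvent identity gives $GPG^*=\operatorname{Im}G/\operatorname{Im}\zeta_\lambda$. Hence

$$
\mathbb E_\theta|(G\theta)_x|^2=\frac{\operatorname{Im}G_{xx}}{d\operatorname{Im}\zeta_\lambda}.
$$

By Lemma 2, the numerator is close to $\pi p_\mu(\lambda-a_x)$. We sum over the bath levels and substitute $E=\lambda-\varepsilon_\mu-\omega$ in their density $ne^{\beta E}$. For continuous $g$ of compact support, this yields

$$
\mathbb E_\theta\sum_ig(\lambda-a_{\mu i})\,|(G\theta)_{\mu i}|^2=\frac{\pi ne^{\beta\lambda}}{d\operatorname{Im}\zeta_\lambda}\int g(\omega)\,e^{-\beta(\varepsilon_\mu+\omega)}p_\mu(\omega)\,d\omega+O(\delta). \tag{14}
$$

The prefactor is of order one and does not depend on $\mu$. This is the origin of the Boltzmann factor.

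The vector $(A-\lambda)G\theta=\theta+(\zeta_\lambda P-X_0)G\theta$ is bounded. The states with $|a_x-\lambda|>\ell$ therefore carry weight at most $C/\ell^2$ in $G\theta$. As $\delta$ is arbitrary, the measure on the right of (14) obeys the same tail bound. So the integrals (3) are finite, and (14) extends to bounded continuous $g$. Taking $g=1$ and summing over $\mu$, we see that $\mathbb E_\theta\|G\theta\|^2$ equals $Z$ times the prefactor, up to $O(\delta)$.

Both the sum in (14) and $\|G\theta\|^2$ are $C$-Lipschitz in $\theta$, and they change by $O(\delta)$ when $\zeta_\lambda$ is moved by $\delta$. By concentration on the sphere, their ratio is within $C_1\delta$ of the right side of (4), except with probability $Ce^{-cd}$. The constant $C_1$ does not depend on $\delta$.

Let $F(\lambda,\psi)$ be the indicator that the two sides of (4), evaluated at $\lambda$ and $\psi/\|\psi\|$, differ by more than $C_1\delta$. Lemma 1 bounds the expected number of such eigenstates by $Cde^{-cd}$. This proves item 3. The choice $g=1$ gives the diagonal part of item 2.

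**Off-diagonal entries.** The spectrum of $H$ is almost surely simple, and its law is invariant under conjugation by diagonal unitaries. We may thus multiply the components $\psi_k(x)$ by independent uniform phases. Applying Khintchine's inequality to $(\rho_k)_{\mu\nu}=\sum_i\psi_k(\mu,i)\overline{\psi_k(\nu,i)}$ gives

$$
\mathbb E\sum_{\lambda_k\in I}|(\rho_k)_{\mu\nu}|^{2r}\le C_r\,\mathbb E\sum_{\lambda_k\in I}F(\psi_k),\qquad F(\psi)=\Big(\sum_x\frac{|\psi(x)|^4}{\|\psi\|^4}\Big)^r .
$$

Let $G=G(\lambda,\zeta)$ be as in Lemma 1. The variances $v_x=\mathbb E_\theta|(G\theta)_x|^2$ satisfy $v_x\le C/d$ and $\sum_xv_x\le C$. Moreover $\mathbb E_\theta|(G\theta)_x|^{2j}\le j!\,v_x^j$ and $\|G\theta\|\ge c$. By Minkowski's inequality,

$$
\big[\mathbb E_\theta F(G\theta)^2\big]^{1/2}\le C_r\Big(\sum_xv_x^2\Big)^r\le C_r\,d^{-r}.
$$

Lemma 1 now gives (5), since the exceptional $H_0$ contribute at most $N$ times their probability. Markov's inequality with large $r$ gives the off-diagonal part of item 2. Together with Sec. 2, this proves the theorem. ∎

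## 5. Range of applicability

The proof makes no use of weak coupling, and the Hamiltonian of S is arbitrary. By taking a partial trace, (1) therefore holds also for any part of S, however strongly and non-randomly that part is coupled to the rest of S.

Reference [3] goes on to assert the ETH for non-random local Hamiltonians, by supposing that the coupling across a large boundary may be treated as random. We do not prove this supposition. Locality and the absence of local conserved quantities are known to be insufficient for the ETH [18].

The strict positivity of the profile and the cutoff of the bath spectrum are our additions to the model. Some condition on the profile is necessary: if $\sigma^2$ is diagonal, the level of S is conserved and every $\rho_k$ is pure. We do not treat connected profiles that have zeros.

We obtain the overlaps in the summed form (4), not for a single bath level. We do not derive the prefactor of the off-diagonal variance or the transition line shapes given in Ref. [3].

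## Appendix A: Bounds on the coupling matrix

We use three textbook estimates [19].

- A real 1-Lipschitz function of independent standard Gaussians deviates from its mean by more than $\delta$ with probability at most $2e^{-c\delta^2}$.
- On the unit sphere of $\mathbb C^d$, the corresponding bound is $2e^{-cd\delta^2}$.
- An $n_1\times n_2$ matrix of independent centered Gaussians with variances at most $s$ has norm at most $C\sqrt{s(n_1+n_2)}$, except with probability $Ce^{-(n_1+n_2)}$. The same holds for Hermitian matrices.

Cut $[-bV,bV]$ into intervals of equal length between $1/2$ and $1$. Two of them, at distance $y$, hold $n_1,n_2\ge cN^{c_0}$ basis states. Since $|(\ln D)'|\le b$, we have $n_1/n_2\le Ce^{by}$, and likewise for $n_2/n_1$. In the corresponding block of $X$, the variances are at most $Ce^{-by}/\sqrt{n_1n_2}$. The row sums of the variances in this block are thus at most $Ce^{-by/2}$, which gives (6).

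With overwhelming probability, the norm of the block is at most $Ce^{-by/4}$, simultaneously for all $O(V^2)$ blocks. Summing over the block diagonals gives $\|X\|\le R$. Only upper bounds on the variances were used.

## Appendix B: Lorentzian widths and shifts for weak coupling

We let $t\to0$ in (12), that is, after the large bath limit. The Lipschitz constants and integrals of the $\kappa_\mu$ are bounded uniformly in $t$, so $|\Sigma_\mu|\le Ct$. Hence $p_\mu$ tends weakly to a point mass at zero, and

$$
\kappa_\mu(\omega)\to\kappa^0_\mu(\omega)=\sum_\nu\sigma_{\mu\nu}^2f_\beta(\omega+\varepsilon_\mu-\varepsilon_\nu)
$$

uniformly and in $L^1$. For $\omega=O(t)$, it follows that $\Sigma_\mu(\omega)=\bar\eta_\mu+i\gamma_\mu+o(t)$, with

$$
\gamma_\mu=\pi t\,\kappa^0_\mu(0),\qquad\bar\eta_\mu=t\;\mathrm{p.v.}\!\int\frac{\kappa_\mu^0(\omega)}{\omega}\,d\omega.
$$

On this scale, the profile in (4) is thus Lorentzian:

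$$
p_\mu(\omega)=\frac{t\kappa_\mu(\omega)}{|\omega+\Sigma_\mu(\omega)|^2}=\frac{1+o(1)}\pi\,\frac{\gamma_\mu}{(\omega+\bar\eta_\mu)^2+\gamma_\mu^2}. \tag{15}
$$

For the Gaussian profile of Ref. [3], $f_\beta(y)=e^{-(y/\Delta-\beta\Delta/4)^2}/(\sqrt\pi\Delta)$. With $\tilde\varepsilon_{\mu\nu}=(\varepsilon_\mu-\varepsilon_\nu)/\Delta-\beta\Delta/4$, we recover the widths and peak shifts found there:

$$
\gamma_\mu=\frac{t\sqrt\pi}\Delta\sum_\nu\sigma^2_{\mu\nu}e^{-\tilde\varepsilon_{\mu\nu}^2},\qquad
\bar\eta_\mu=-\frac{t\sqrt\pi}\Delta\sum_\nu\sigma^2_{\mu\nu}e^{-\tilde\varepsilon_{\mu\nu}^2}\operatorname{erfi}(\tilde\varepsilon_{\mu\nu}).
$$

The shifts $\eta_\mu$ in (3) are those that Ref. [3] fixes through its two sum rules. That work equates them with $\bar\eta_\mu$ to first order in $t$. This identification has to be replaced by

$$
\beta\eta_\mu=t\int\frac{e^{-\beta\omega}-1+\beta\omega}{\omega^2}\,\kappa^0_\mu(\omega)\,d\omega+o(t). \tag{16}
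$$

To prove (16), note that the first equality in (15) holds for all $\omega$. So $p_\mu$ has finite variance. Its mean is zero, because $m_\mu(z)=-1/z+O(|z|^{-3})$ as $z\to i\infty$. Thus

$$
e^{\beta\eta_\mu}-1=t\int\frac{e^{-\beta\omega}-1+\beta\omega}{\omega^2}\cdot\frac{\omega^2}{|\omega+\Sigma_\mu(\omega)|^2}\,\kappa_\mu(\omega)\,d\omega.
$$

The first fraction lies between $0$ and $C(1+e^{-\beta\omega})$. The second tends to one for $\omega\ne0$. It is uniformly bounded, because $|\Sigma_\mu|\le Ct$ everywhere and $\operatorname{Im}\Sigma_\mu\ge ct$ near zero.

By (13), $\int e^{-\beta\omega}\kappa_\mu$ is a fixed linear combination of the $e^{\beta\eta_\nu}$. Hence $0\le e^{\beta\eta_\mu}-1\le Ct\max_\nu e^{\beta\eta_\nu}$, which forces $e^{\beta\eta_\mu}\to1$. By Scheffé's lemma, $(1+e^{-\beta\omega})\kappa_\mu$ then converges in $L^1$, and (16) follows.

The coefficient of $t$ in $\eta_\mu$ vanishes as $\beta\to0$. For a system of two distinct levels with the Gaussian profile, the coefficient of $t$ in $\bar\eta_1-\bar\eta_2$ does not. The two shifts therefore differ already at first order, and by more than a common constant.
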